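# Approximate Profile Maximum Likelihood for Several Distributions: Structure and Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate profile maximum likelihood (APML) of Pavlichin, Jiao and Weissman is defined by an optimal partition of the alphabet. For one distribution, they proved that this partition is convex and computed it by dynamic programming. For $D\ge2$ distributions, they left convexity open and used a heuristic. We extend their structure theorem to every $D$ and add sharp bounds on the spacing and number of level sets. For fixed $D\ge2$ and $n$ samples, we compute the APML exactly in time $2^{O(n^{(D-1)/(D+2)})}$. We show that the problem is NP-hard and that this exponent is optimal under the gap exponential time hypothesis. We also give a nearly linear-time approximation scheme whose dependence on the accuracy is nearly optimal under the same hypothesis. Finally, we prove their conjecture about the exact PML on a binary alphabet.

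## I. Introduction

Maximum likelihood need not be applied to the whole sample. If the quantity of interest ignores the names of the symbols, one can discard the names and maximize the probability of what remains. The result is the *profile maximum likelihood* (PML) distribution [2], which yields sample-optimal plug-in estimators for several symmetric functionals [3].

Estimating a divergence calls for the same construction with several samples. Suppose symbol $x$ of an alphabet $\mathcal X$ of size $K$ occurs $m_{x,d}$ times in the $d$-th of $D$ samples, with $n$ observations in all. The PML distributions maximize the permanent

$$\sum_{\sigma}\prod_{x\in\mathcal X}\prod_{d=1}^D\big(p^{(d)}_x\big)^{m_{\sigma(x),d}},\tag{1}$$

where $\sigma$ ranges over the permutations of $\mathcal X$.

Pavlichin, Jiao and Weissman [1] keep only the permutations that preserve the level sets of $(p^{(d)})_d$. The maximizer of this lower bound is the APML. For $D=1$, their structure theorem [1, Thm. 5] says that its level sets are intervals of counts, which gives a dynamic program with $O(n)$ steps. For $D\ge2$, they leave convexity undecided and, lacking an efficient exact algorithm, merge level sets greedily [1, App. H].

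We obtain the following results.

1. **Structure in every dimension.** The level sets have disjoint convex hulls. On the square-root scale, their mean counts are at least $\sqrt{\log2}$ apart, and they number $O(n^{D/(D+2)})$. Both bounds are sharp, and they strengthen [1, Thm. 5] even for $D=1$.

2. **The complexity of exact computation**, which is our main result. For fixed $D\ge2$, the APML can be computed in time
$$2^{O(\min\{K^{1-1/D},\ n^{(D-1)/(D+2)}\})}\operatorname{poly}(n).$$
The problem is NP-hard. The first exponent is optimal under the exponential time hypothesis (ETH), and the second under Gap-ETH. For two distributions, the complexity under Gap-ETH is thus $2^{\Theta(n^{1/4})}$.

3. **An approximation scheme.** Greedy merging can lose $\Omega(K)$ in the logarithm of the objective. We guarantee a loss of at most $\varepsilon K$, in time $2^{\tilde O(\varepsilon^{-(D-1)})}$ times a nearly linear factor. The power $D-1$ is optimal under Gap-ETH.

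4. **The binary alphabet.** We prove the converse of [1, Thm. 4], which was conjectured there.

Work after [1] turned to convex relaxations of (1). Charikar, Shiragur and Sidford [4] gave the first approximation guarantees, including for several distributions. For $D=1$, Anari et al. [5], [6] improved the factor to $e^{-O(\sqrt n\log n)}$ and then to $e^{-O(k\log n)}$, where $k$ is the number of distinct counts; see also [7]. Those papers do not optimize the APML objective. Our complexity results concern that objective, and we claim no new approximation factor for (1).

Several of our tools are borrowed. Convexity follows from an exchange argument familiar from Bregman clustering and entropy-constrained quantization [8], [9]. The closest structural results we know concern maximum a posteriori partitions in Bayesian mixtures [10], [11]. Our separator adapts the concentric-cube construction of de Berg et al. [12], and we use their grid embedding theorem. The approximation scheme uses shifted grids [13], and our reduction uses chains of points, as does the one for planar $k$-means [14].

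Section II fixes notation and treats the binary alphabet. Section III states the structure theorem, Section IV the algorithms, and Section V the lower bounds. The proofs are in the appendices.

## II. Profile maximum likelihood for several distributions

### A. Notation

Let $m_x=(m_{x,d})_d\in\mathbb N^D$ be the count vector of $x$, which is zero for an unseen symbol. Put $n_d=\sum_xm_{x,d}\ge1$ and $n=\sum_dn_d$. The *fingerprint* lists the $k$ distinct count vectors with their multiplicities.

Logarithms are natural, square roots of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. In running times we assume $K\le n^{O(1)}$. Constants may depend on $D$ and on this exponent.

### B. Exact solution for an alphabet of size 2

Let $K=2$ and $a_d=m_{1,d}-m_{2,d}$. By [1, Thm. 4], the tuple of uniform distributions does not maximize (1) when $\sum_da_d^2/n_d>1$. The converse holds.

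**Theorem 1.** *If $\sum_da_d^2/n_d\le1$, then the tuple of uniform distributions maximizes (1). If also every $n_d\ge2$, it is the only maximizer.*

Appendix A gives the proof. Uniqueness needs some condition, since (1) is constant when $n=1$.

### C. The approximate PML objective

For nonempty $\alpha\subseteq\mathcal X$, let $\lambda_\alpha=|\alpha|^{-1}\sum_{x\in\alpha}m_x$. Following [1, App. H], an *optimal partition* of $\mathcal X$ maximizes

$$\bar V(\mathcal A)=\sum_{\alpha\in\mathcal A}\bar V(\alpha),\qquad \bar V(\alpha)=\log|\alpha|!+|\alpha|\sum_d\lambda_{\alpha,d}\log\frac{\lambda_{\alpha,d}}{n_d}.$$

Its elements are the *level sets*. The APML distributions are $\bar p_x^{(d)}=\lambda_{\alpha,d}/n_d$ for $x\in\alpha$.

With the usual conventions at zero, define

$$I(m\|\mu)=\sum_d\Big(m_d\log\frac{m_d}{\mu_d}-m_d+\mu_d\Big),\qquad J(\alpha)=\sum_{x\in\alpha}I(m_x\|\lambda_\alpha).$$

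The *gain* of $\alpha$ is

$$G(\alpha)=\bar V(\alpha)-\sum_{x\in\alpha}\bar V(\{x\})=\log|\alpha|!-J(\alpha),$$

and we set $G(\emptyset)=J(\emptyset)=0$. Maximizing $\bar V$ is equivalent to maximizing the total gain, whose optimum we call $G^*$. Direct expansion gives

$$\sum_{x\in\alpha}I(m_x\|\mu)=J(\alpha)+|\alpha|\,I(\lambda_\alpha\|\mu).\tag{2}$$

From $\log t\le t-1$ we also have

$$I(m\|\mu)\ge\|\sqrt m-\sqrt\mu\|^2,\qquad I(m\|\mu)\le4\|\sqrt m-\sqrt\mu\|^2\ \text{ if }m\le\mu\text{ coordinatewise}.\tag{3}$$

## III. Properties of the approximate PML distributions

**Theorem 2.** *Let $D\ge1$. Every optimal partition has the following properties.*

1. *Convexity. The count vectors of different level sets have disjoint convex hulls. In particular, symbols with equal count vectors share a level set.*

2. *Concentration. For a level set $\alpha$ and any nonempty $\beta\subseteq\alpha$,*
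$$|\beta|\,\big\|\sqrt{\lambda_\beta}-\sqrt{\lambda_\alpha}\big\|^2\le\log\binom{|\alpha|}{|\beta|}.$$
*In particular, $\|\sqrt{m_x}-\sqrt{\lambda_\alpha}\|^2\le\log|\alpha|$ for $x\in\alpha$.*

3. *Separation. Distinct level sets satisfy $\|\sqrt{\lambda_\alpha}-\sqrt{\lambda_\beta}\|^2\ge\log2$. The constant is best possible.*

4. *Sparsity. There are $O(n^{D/(D+2)})$ level sets. This order is attained.*

Appendix B gives the proof. For $D=1$, property 1 is [1, Thm. 5].

Property 2 also shortens the one-dimensional dynamic program. An interval ending at count $m$ must begin within $4\sqrt{m\log K}$ of $m$. The distinct counts sum to at most $n$, and $k=O(\sqrt n)$. By Cauchy–Schwarz, only $O(n^{3/4}\sqrt{\log K})$ intervals need to be examined, in place of $O(n)$.

## IV. Computing the approximate PML distributions

### A. An exact algorithm

Dynamic programming over subsets of count vectors takes about $3^k$ steps, and $k$ can have order $n^{D/(D+1)}$. Theorem 2 allows us to do better. Each level set is cut out by half-spaces, one for each neighbor, and the number of neighbors is controlled by the local density of symbols. Dense regions use many observations and so are rare. A weighted separator then gives a bound with no logarithmic factor in the exponent.

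**Theorem 3.** *Fix $D\ge2$ and let $\Lambda=\min\{K,n^{D/(D+2)}\}$. An optimal partition can be found deterministically in $2^{O(\Lambda^{1-1/D})}\operatorname{poly}(n)$ bit operations.*

Appendix C gives the proof.

### B. Unknown support set size

When $K$ is unknown, the APML of [1] adjoins $F_0$ unseen symbols to the observed ones and maximizes $\bar V(\mathcal A)-\log F_0!$ over both $F_0$ and $\mathcal A$. The limit $F_0\to\infty$ represents a continuous part.

**Theorem 4.** *For fixed $D\ge2$, this problem can be solved exactly, including any continuous part, in time $2^{O(n^{(D-1)/(D+2)})}$.*

Appendix D gives the proof.

### C. An approximation scheme

Here, as in the dynamic program of [1], arithmetic and the evaluation of elementary functions and log-factorials have unit cost.

**Theorem 5.** *Fix $D\ge2$. Given the fingerprint and $0<\varepsilon<1/2$, a deterministic algorithm finds a partition $\mathcal A$ with $\bar V(\mathcal A)\ge\max\bar V-\varepsilon K$ in time*

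$$2^{O(\varepsilon^{-(D-1)}\log^{D+1}(1/\varepsilon))}\,k\log(2K).$$

Appendix E gives the proof.

## V. Lower bounds

ETH implies that 3-SAT with $N$ clauses has no $2^{o(N)}$-time algorithm [17]. We use Gap-ETH [18] in the following form: for some $\delta>0$, no $2^{o(N)}$-time algorithm distinguishes satisfiable formulas with $N$ clauses from those in which every assignment violates at least $\delta N$ clauses.

**Theorem 6.** *Fix $D\ge2$.*

1. *Finding an optimal partition is NP-hard, even if the input lists all $n$ observations.*
2. *Under ETH, it cannot be done in time $2^{o(K^{1-1/D})}\operatorname{poly}(n)$. For some constant $C$, it also cannot be done in time $2^{n^{(D-1)/(D+2)}/\log^Cn}$.*
3. *Under Gap-ETH, it cannot be done in time $2^{o(n^{(D-1)/(D+2)})}$, and no scheme attains loss $\varepsilon K$ in time $2^{o(\varepsilon^{-(D-1)})}\operatorname{poly}(n)$.*

*NP-hardness and the bounds on exact computation in terms of $n$ also hold for unknown support set size.*

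Appendix F gives the proof.

## Appendix A. Proof of Theorem 1 (binary alphabet)

Write $p^{(d)}=(e^{t_d},e^{-t_d})/(2\cosh t_d)$. The ratio of (1) to its value at the uniform tuple is

$$\Phi(t)=\frac{\cosh(\sum_da_dt_d)}{\prod_d(\cosh t_d)^{n_d}}.$$

The function $h(u)=\log\cosh\sqrt u$ vanishes at $0$, and its derivative $\tanh(\sqrt u)/(2\sqrt u)$ is positive and strictly decreasing. So $h$ is increasing, and strictly subadditive on positive arguments.

Cauchy–Schwarz and the hypothesis give $(\sum_da_dt_d)^2\le\sum_dn_dt_d^2$. Hence

$$\log\Phi(t)\le\sum_d\big[h(n_dt_d^2)-n_dh(t_d^2)\big]\le0.$$

Distributions with a zero entry are covered by continuity. If $n_d\ge2$, the $d$-th term is negative for $t_d\ne0$ and tends to $-\infty$ as $|t_d|\to\infty$. This proves uniqueness. ∎

## Appendix B. Proof of Theorem 2 (properties of the level sets)

### A. Convexity

Move $x$ from its level set $\alpha$ to another level set $\beta$. The log-factorials change by $\log(|\beta|+1)-\log|\alpha|$. By (2), the sum of the $J$ terms grows by at most $I(m_x\|\lambda_\beta)-I(m_x\|\lambda_\alpha)$. Optimality therefore gives

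$$\log|\alpha|-I(m_x\|\lambda_\alpha)\ge\log(|\beta|+1)-I(m_x\|\lambda_\beta),$$

and the left side is finite.

Define $S_\beta(m)=\log|\beta|+\sum_d(m_d\log\lambda_{\beta,d}-\lambda_{\beta,d})\in[-\infty,\infty)$. We have shown that $S_\alpha(m_x)>S_\beta(m_x)$ for $x\in\alpha$. These functions commute with convex combinations having positive weights. So $S_\alpha>S_\beta$ on the convex hull of the count vectors of $\alpha$. The reverse inequality holds on the hull for $\beta$, so the hulls are disjoint.

### B. Concentration

By (2),

$$J(\alpha)\ge J(\beta)+J(\alpha\setminus\beta)+|\beta|\,I(\lambda_\beta\|\lambda_\alpha).$$

Splitting $\beta$ off lowers the log-factorials by $\log\binom{|\alpha|}{|\beta|}$ and cannot raise the total gain. Now apply (3).

### C. Separation

We use the two-point logarithmic Sobolev inequality [15, Thm. A.2]. For the measure with masses $1-t$ and $t$,

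$$\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le\frac{t(1-t)}{1-2t}\log\Big(\frac{1-t}t\Big)\,(f(0)-f(1))^2,$$

with the limiting constant at $t=1/2$.

Let $b=|\beta|\le|\alpha|=yb$ and $\Delta=\|\sqrt{\lambda_\alpha}-\sqrt{\lambda_\beta}\|$. Apply the inequality in each coordinate, with $t=1/(1+y)$ and $f=(\sqrt{\lambda_{\alpha,d}},\sqrt{\lambda_{\beta,d}})$. Together with (2), it gives

$$J(\alpha\cup\beta)-J(\alpha)-J(\beta)\le b\Delta^2\,\frac{y\log y}{y-1}.$$

The last fraction is one plus the average of $\log u$ over $[1,y]$. By Jensen's inequality it is at most $1+\log\frac{1+y}2\le\log_2(1+y)$.

Merging the two sets raises the log-factorials by $\log\binom{b+yb}b\ge b\log(1+y)$. Since merging cannot raise the gain, $\Delta^2\ge\log2$.

For sharpness, take two symbols whose counts tend to infinity while $\Delta$ stays bounded. Their joint gain is $\log2-\Delta^2+o(1)$, so they remain apart whenever $\Delta^2$ tends to a limit above $\log2$.

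### D. Sparsity

Suppose there are $r$ level sets, with $r$ above a suitable constant. By separation and a volume comparison, at least half of the points $\sqrt{\lambda_\alpha}$ have norm $\Omega(r^{1/D})$. Since $\sum_\alpha\|\sqrt{\lambda_\alpha}\|^2\le n$, we get $r^{1+2/D}=O(n)$.

Conversely, let $\sqrt{m_x}$ run once through $\{1,\dots,L\}^D$, so that $n=\Theta(L^{D+2})$. Concentration gives $|\alpha|\le(1+2\sqrt{\log|\alpha|})^D$. Thus $|\alpha|=O(1)$, and there are $\Omega(L^D)$ level sets. ∎

## Appendix C. Proof of Theorem 3 (exact computation)

Call the points of $\frac1{2D}\mathbb N^D$ *sites*, and put

$$Q(z,R)=\{x:\|\sqrt{m_x}-z\|_\infty\le R\}.$$

An integer $R\ge1$ is *crowded* at a site $z$ if $|Q(z,4R)|\ge2^{(R-1)^2}$. A site is *active* if some $R$ is crowded there, and $R_z$ denotes the largest such $R$. Then

$$R_z\le1+\sqrt{\log_2K},\qquad|Q(z,4R_z+4)|<2^{R_z^2}.\tag{4}$$

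The active sites and their radii can be found in polynomial time.

### A. Candidate level sets

Assign each level set $\alpha$ to the site obtained by rounding $\sqrt{\lambda_\alpha}$ down. The rounding cells have diameter at most $1/2$. By separation, different level sets of an optimal partition get different sites.

**Lemma 1.** *Every assigned site is active. For each active $z$, we can list a family $\mathcal C_z$ of $2^{O(R_z^{D+2})}$ subsets of $Q(z,2R_z)$ that contains any level set assigned to $z$. This takes time $2^{O(R_z^{D+2})}\operatorname{poly}(n)$.*

*Proof.* For a level set $\beta$, put $\rho_\beta=1+\lfloor\sqrt{\log|\beta|}\rfloor$, so that $|\beta|\ge2^{(\rho_\beta-1)^2}$. If $\alpha$ is assigned to $z$, concentration gives $\alpha\subseteq Q(z,2\rho_\alpha)$.

Let $\beta$ be any level set meeting $Q(z,2\rho_\alpha)$, possibly $\alpha$ itself, and put $R=\max(\rho_\alpha,\rho_\beta)$. Both $\alpha$ and $\beta$ lie in $Q(z,4R)$. So $R$ is crowded at $z$, and $R\le R_z$. Moreover $\|\sqrt{\lambda_\beta}-z\|_\infty\le3R_z$. By separation there are $O(R_z^D)$ such sets $\beta$.

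By convexity, each such $\beta\ne\alpha$ is strictly separated from $\alpha$ by a hyperplane in count space. Hence $\alpha$ is the intersection of $Q(z,2\rho)$, for some $\rho\le R_z$, with $O(R_z^D)$ half-spaces. Let $\mathcal C_z$ consist of all these intersections.

Half-spaces cut out at most $(s+1)^{D+1}$ subsets of $s$ points. These subsets can be listed by inserting the points one at a time and testing separability by linear programming. By (4), $s<2^{R_z^2}$, which gives the bounds. ∎

Singletons have zero gain. It therefore suffices to solve a packing problem: choose at most one set from each $\mathcal C_z$, pairwise disjoint, with maximum total gain. Every packing extends by singletons to a partition with the same gain, and every optimal partition is a packing.

### B. Large radii are rare

Put $q=4D+4$, and give a set $Z$ of active sites the weight $W(Z)=\sum_{z\in Z}R_z^q$.

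**Lemma 2.** *The total weight of the active sites is $O(\Lambda)$.*

*Proof.* Fix $R$. Among the sites where $R$ is crowded, take a maximal subset with pairwise $\ell_\infty$ distances above $8R$, and let $M_R$ be its size. By maximality, $R$ is crowded at $O(R^DM_R)$ sites. So the total weight is $O(\sum_RR^{q+D}M_R)$.

The sets $Q(z,4R)$ of the chosen sites are disjoint. Thus $M_R\le K2^{-(R-1)^2}$, and the total weight is $O(K)$.

If $M_R$ exceeds a suitable constant, half of the chosen sites have $\|z\|_\infty\ge4R+\Omega(M_R^{1/D})$. Every symbol in their sets $Q(z,4R)$ then has total count $\Omega(M_R^{2/D})$. Hence $n=\Omega(M_R^{1+2/D}2^{(R-1)^2})$. In all cases,

$$M_R=O\Big(1+\big(n2^{-(R-1)^2}\big)^{D/(D+2)}\Big).$$

Summing over the range of $R$ in (4) gives $O(n^{D/(D+2)})+(\log K)^{O(1)}=O(n^{D/(D+2)})$. ∎

### C. A weighted separator

**Lemma 3.** *Let $\gamma=1/(2\cdot4^D)$. A nonempty set $Z$ of active sites, of weight $W$, can be split in polynomial time into $Z_0,Z_1,Z_2$ such that:*

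- *$W(Z_1),W(Z_2)\le(1-\gamma)W$;*
- *$Q(z,2R_z)$ and $Q(z',2R_{z'})$ are disjoint for $z\in Z_1$ and $z'\in Z_2$;*
- *$\sum_{z\in Z_0}R_z^{D+2}=O(W^{1-1/D})$.*

*Proof.* If one site has weight at least $\gamma W$, let it form $Z_0$ and put the rest in $Z_1$.

Otherwise, take a smallest closed axis-parallel cube containing weight at least $\gamma W$. Let $o$ be its center and $\ell$ its side. It contains two sites, so $\ell\ge1/(2D)$. For $t\in[\ell/2,3\ell/2]$, let

$$Z_0=\big\{z\in Z:\big|\,\|z-o\|_\infty-t\,\big|\le2R_z\big\}.$$

Put the other sites in $Z_1$ if $\|z-o\|_\infty<t$, and in $Z_2$ otherwise. This gives the disjointness claim.

The set $Z_2$ misses the chosen cube, so $W(Z_2)\le(1-\gamma)W$. The set $Z_1$ is covered by $4^D$ cubes of side $3\ell/4$, so minimality gives $W(Z_1)\le4^D\gamma W=W/2$.

Now choose $t$ uniformly. There are $O(\ell^D)$ sites with $\|z-o\|_\infty\le3\ell$, and each belongs to $Z_0$ with probability at most $4R_z/\ell$. By Hölder's inequality, their expected contribution to $\sum_{Z_0}R_z^{D+2}$ is at most

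$$\frac4\ell\sum R_z^{D+3}\le O(1)\Big(\sum R_z^{(D+3)D/(D-1)}\Big)^{1-1/D}=O(W^{1-1/D}).$$

Any other site in $Z_0$ satisfies $\|z-o\|_\infty\le2(\|z-o\|_\infty-t)\le4R_z$. With $R_*=\max_{z\in Z}R_z$, these sites contribute $O(R_*^{2D+2})=O(W^{1/2})$, which suffices since $D\ge2$.

So some $t$ works. Only $O(|Z|)$ values of $t$ need to be tried. ∎

### D. The recursion

Apply Lemma 3 and enumerate all pairwise disjoint choices at the sites of $Z_0$. There are $2^{O(W^{1-1/D})}$ of them. For each, delete the conflicting candidates at the other sites, and solve $Z_1$ and $Z_2$ recursively. The two subproblems are independent because their candidates are disjoint.

The weight falls geometrically along each branch. So the recursion tree has

$$\exp\Big(O\Big(\sum_{j\ge0}\big((1-\gamma)^jW\big)^{1-1/D}\Big)\Big)=2^{O(W^{1-1/D})}$$

nodes. Each candidate list has size $2^{O(W^{1/2})}$. Gains can be compared exactly, since $e^{G(\alpha)}$ is a rational number with $\operatorname{poly}(n)$ bits. Lemma 2 completes the proof. ∎

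## Appendix D. Proof of Theorem 4 (unknown support set size)

For any finite $F_0$, Theorem 2 puts all unseen symbols in one level set. Suppose this set also holds $s$ observed symbols, with total count $N\ge s$. Keep the partition of the observed symbols fixed. The objective then depends on $F_0$ only through

$$f(F_0)=\log\frac{(s+F_0)!}{F_0!}-N\log(s+F_0),$$

the function that arises for $D=1$ in [1, Thm. 9]. There are three cases.

- If $s=0$, then $f=0$ and we may take $F_0=0$.
- If $N>s\ge1$, then $f(F+1)-f(F)\le\frac s{F+1}-\frac{s+1}{s+F+1}$, which is nonpositive for $F+1\ge s^2$. So we may take $F_0\le n^2$.
- If $N=s\ge1$, then $f\le0$ and $f\to0$ as $F_0\to\infty$. All $s$ symbols have unit count vectors. By convexity they form a union of some of the $D$ classes of such symbols.

Run Theorem 3 for each $F_0\le n^2$. Also, for each of the at most $2^D$ unions in the last case, make that union the continuous part and run Theorem 3 on the remaining observed symbols. Every value found is a feasible value or a limit of feasible values. By the three cases, the largest is the supremum. ∎

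## Appendix E. Proof of Theorem 5 (approximation scheme)

Let $B=\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil$ with $C$ large, and let $R=\lceil\log B\rceil$. Then $B\ge2R+1$.

### A. The algorithm

A *center* is a pair $(t,\mu)$, with $t$ a positive integer and $\mu\in\mathbb R_{\ge0}^D$. For all integers $s\ge0$ we have $\log s!\ge\log t!+(s-t)\log t$. When $s\le t$, the slack is $\sum_{i=s+1}^t\log(t/i)\le t-s$. By (2), every set $\beta$, including the empty set, satisfies

$$G(\beta)\ge\log t!-t\log t+\sum_{x\in\beta}\big(\log t-I(m_x\|\mu)\big).\tag{5}$$

The *cell* of $x$ is $\lfloor\sqrt{m_x}\rfloor\in\mathbb N^D$. For each $\tau\in\{0,\dots,B-1\}$, group the cells into cubic blocks of side $B$, shifted by $(\tau,\dots,\tau)$. Treat each nonempty block separately, and let $K'$ be its number of symbols.

By separation, at most a constant number $C_0$ of the points $\sqrt{\lambda_\alpha}$ lie in any unit cube. A *configuration* places at most $C_0+1$ centers at each cell within $\ell_\infty$ distance $R$ of the block. It thus has at most $r=O(B^D)$ centers. A center at cell $c$ must satisfy:

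- $\sqrt\mu\in c+\{0,1/B,\dots,1\}^D$;
- $t=\lfloor(1+1/B)^i\rfloor$ for an integer $i\ge0$ with $K'/(rB)\le(1+1/B)^i\le2K'$.

So each cell has $B^{O(1)}$ possible states.

Assign each symbol of the block to a center maximizing $\log t-I(m_x\|\mu)$, among those placed within distance $R$ of its cell. The *value* of the configuration is the sum of the right sides of (5), or $-\infty$ if some symbol has no available center. The resulting partition has gain at least this value.

Order the cells lexicographically. Each term of the value depends on the states of $O(RB^{D-1})$ consecutive cells. Dynamic programming therefore finds the best configuration in $B^{O(RB^{D-1})}$ operations per distinct count vector. We return the best partition over all $\tau$. Including the sorting into blocks, this takes the stated time.

### B. The loss

Fix an optimal partition and a level set $\alpha$. Put $c_\alpha=\lfloor\sqrt{\lambda_\alpha}\rfloor$, and let $\pi(w)$ be the fraction of $\alpha$ in cell $c_\alpha+w$. The square root of the mean count of those symbols lies in the same cell. Concentration and $\binom sb\le(es/b)^b$ give

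$$\pi(w)\le\exp\big(1-(\|w\|_\infty-1)^2\big)\qquad(w\ne0).\tag{6}$$

Split $\alpha$ as follows. The symbols with $\|w\|_\infty\le R$ are divided by block into at most $2^D$ *near* pieces. Each remaining cell gives one *far* piece. By the multinomial bound, the log-factorials fall by at most $|\alpha|\sum_jf_j\log(1/f_j)$, where the $f_j$ are the relative sizes of the pieces.

The cells $c_\alpha$ and $c_\alpha+w$ lie in different blocks for at most $\|w\|_1$ values of $\tau$. By (6), the fraction of $\alpha$ outside the block of $c_\alpha$ therefore averages $O(1/B)$ over $\tau$. Also by (6), $\sum_{\|w\|_\infty>R}\sqrt{\pi(w)}=O(1/B)$. We bound $f\log(1/f)$:

- by $1-f$ for the near piece in the block of $c_\alpha$;
- by $f\log B+1/B$ for the other near pieces;
- by $\sqrt f$ for the far pieces.

Summing over $\alpha$ shows that, for some $\tau$, the total fall is $O(K\log B/B)$. Next merge all far pieces that lie in the same cell. This can only raise the log-factorials.

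Give each near piece of $\alpha$ a center at $c_\alpha$, with $\sqrt\mu$ obtained by rounding $\sqrt{\lambda_\alpha}$ up to multiples of $1/B$. Give the merged far piece in cell $c$ a center at $c$, with $\sqrt\mu=c+(1,\dots,1)$. There are $O(K/B)$ far symbols. By (2) and (3), the sum of $I(m_x\|\mu)$ over all symbols is at most $\sum_\alpha J(\alpha)+O(K/B)$.

Finally, for each piece $\beta$ choose $t$ using the least $i\ge0$ with $(1+1/B)^i\ge\max\{|\beta|,K'/(rB)\}$. Then

$$0\le t-|\beta|\le|\beta|/B+2K'/(rB),$$

so the slack in the factorial inequality totals at most $3K'/B$ in each block.

These centers form admissible configurations. Their total value is at least $G^*-O(K\log B/B)\ge G^*-\varepsilon K$. ∎

## Appendix F. Proof of Theorem 6 (lower bounds)

Write $\iota(H)$ for the independence number of a graph $H$.

**Lemma 4.** *There are constants $\eta,C>0$ with the following property. Let $H$ be a connected graph with $N$ edges, let $L=\lceil N^{1/(D-1)}\rceil$, and let $T\ge CL$ be an integer. In time $\operatorname{poly}(N,T)$, we can construct an integer $c_H$ and an instance with no unseen symbols such that*

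$$K=O(L^D),\qquad n=O(L^DT^2),\qquad\big|G^*-\eta(\iota(H)+c_H)\big|\le CL^D/T.$$

Subsections A–D prove the lemma, and Subsection E deduces the theorem.

### A. The gadget

For a set $\alpha$ of $s$ points in $\mathbb R^D$ with mean $\bar u$, define

$$g(\alpha)=\log s!-E(\alpha),\qquad E(\alpha)=\frac12\sum_{u\in\alpha}\|u-\bar u\|^2=\frac1{2s}\sum_{\{u,u'\}\subseteq\alpha}\|u-u'\|^2.$$

Put $b^2=4(\log2-\eta)$ and $3a^2=2(\log6-\eta)$. The *tripod* consists of the points at distances $a,a+b,a+2b,\dots$ from the origin along three coplanar rays at angles of $120^\circ$. Its *designated* sets are the central triangle and the consecutive pairs on each ray. Each has $g=\eta$.

We claim that when $\eta=0$, every other subset with $s\ge2$ has $g<0$.

Call two points *adjacent* if they share a designated set. Adjacent points have squared distance at least $b^2$. Nonadjacent points have squared distance at least $\min\{4b^2,\,3a^2+3ab+b^2\}=4b^2$. So a set with $j$ adjacent pairs has

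$$E\ge b^2\Big(s-1-\frac{3j}{2s}\Big).$$

The adjacency graph has only one cycle, so $j\le s$. We check each size.

- For $s=2$, a side of the triangle has $E=\frac12\log6>\log2$, and a nonadjacent pair has $E\ge\log16$.
- For $s=3$, a set other than the triangle has $j\le2$, so $E\ge\log16>\log6$.
- For $4\le s\le16$, we have $e^E\ge2^{4s-10}=64\cdot16^{s-4}>s!$.
- For $s\ge17$, let the rays hold $s_1,s_2,s_3$ points. The variation within the rays alone gives
$$E\ge\frac{b^2}{24}\sum_is_i(s_i^2-1)\ge\frac{\log2}6\,s\Big(\frac{s^2}9-1\Big)>s\log s.$$

This proves the claim.

### B. Embedding the graph in a grid

We first find a simple graph $H'$, with $\iota(H')-\iota(H)$ known, together with a minor model in the $D$-dimensional grid of side $O(L)$. The model consists of disjoint trees $\Gamma_v$, one for each vertex, and one grid edge joining $\Gamma_u$ to $\Gamma_v$ for each edge $uv$.

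For $D\ge3$, take $H'=H$. By [12, Thm. 26 of the April 2018 arXiv version], every connected graph with $N$ edges is a minor of the $D$-dimensional grid of side $O(N^{1/(D-1)})$. Their construction takes polynomial time.

For $D=2$, draw the vertices as disjoint intervals on a horizontal line. Route each edge above the line, using two columns and one row of its own. This fits in a grid of side $O(N)$. Garey, Johnson and Stockmeyer [16] give a fixed planar gadget that replaces a crossing of two edges and changes the vertex cover number, and hence $\iota$, by a fixed constant. Refine the grid by a constant factor and insert a fixed model of this gadget at each crossing.

### C. Placing the points

Consider the unit cube around each grid point of the model. Replace the half-edges inside it by a polygonal tree, with algebraic vertex coordinates, that depends only on the directions used. We require that:

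- the tree meets the boundary of the cube exactly at the same face centers, and perpendicularly;
- each branch point has three coplanar segments at angles of $120^\circ$;
- every other corner turns by at most a small angle $\theta$;
- there is at least one branch point, which we arrange by adding dead ends.

Such trees are obtained by drawing smooth trees of maximum degree three and approximating them by polygons. Only finitely many are needed.

Scale the drawing by a large constant $M$. At each branch point, place the central triangle of a tripod, and start the three segments at its vertices.

Each segment now has length $\ell=\Theta(M)$. Choose $t\in\{\lceil\ell/b\rceil,\lceil\ell/b\rceil+1\}$. Replace the segment by the other two sides of a triangle over it, of lengths $\lfloor t/2\rfloor b$ and $\lceil t/2\rceil b$, and place points along these sides in $t$ steps of length $b$. The detour has base angles $O(M^{-1/2})$ and height $O(M^{1/2})$. Segments that did not touch in the scaled drawing are $\Omega(M)$ apart.

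We obtain $K=O(L^D)$ points, which we translate into $[0,O(L)]^D$. For small $\eta,\theta$ and large $M$, they are pairwise more than $3/2$ apart. Designate the central triangles and the consecutive pairs. Each has $g=\eta$ exactly.

Fix a constant $r_0$, depending only on $D$ and specified in Subsection D. Take $\eta$ and $\theta$ small, and then $M$ large. Every subset of diameter at most $r_0$ is then as close as we like to a congruent copy of a subset of the tripod with $\eta=0$, with designated sets corresponding. The tripod has finitely many subsets of bounded diameter up to congruence. By Subsection A and continuity, we can fix a rational $\eta>0$, and then $\theta$ and $M$, so that

$$g(\alpha)\le0\quad\text{for every nondesignated set of diameter at most }r_0.\tag{7}$$

The choice of $t$ lets us prescribe the parity of the number of steps in each chain. Make it odd for a chain joining two triangles of the same tree $\Gamma_v$. Make it even for a chain joining different trees, and for a dead end.

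Let $\mathcal G$ be the intersection graph of the designated sets. Each of the following standard operations removes two vertices and lowers the independence number by exactly one:

- deleting a leaf together with its neighbor;
- deleting a vertex of degree two whose neighbors are nonadjacent, and identifying those neighbors.

These operations remove the dead ends, contract the odd chains, and turn each remaining even chain into an edge. The result is $H'$. Hence $\iota(\mathcal G)=\iota(H)+c_H$ for a known integer $c_H$.

### D. From points to counts

Create one symbol for each point $u_x$, and let $m_{x,d}$ be an integer within $1$ of $(T+u_{x,d})^2/4$. Then $n=O(L^DT^2)$ and

$$2\sqrt{m_{x,d}}=T+u_{x,d}+O(1/T).$$

The vectors $\sqrt{m_x}$ are at least $1/2$ apart. By concentration, every level set satisfies $|\alpha|=O((1+\log|\alpha|)^{D/2})$. Its size, and hence the diameter of its points $u_x$, is bounded in terms of $D$ alone. Take $r_0\ge2$ to be such a bound on the diameter.

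Consider any set $\alpha$ of diameter at most $r_0$, and fix a coordinate $d$. Write $2\sqrt{m_{x,d}}=v+\delta_x$, where $v\ge T/2$ is the average over $\alpha$ and $\delta_x=O(1)$. Then $\lambda_{\alpha,d}=v^2/4+O(1)$ and $m_{x,d}-\lambda_{\alpha,d}=v\delta_x/2+O(1)$. By Taylor's theorem, this coordinate contributes

$$\frac{(m_{x,d}-\lambda_{\alpha,d})^2}{2\lambda_{\alpha,d}}+O\Big(\frac{|m_{x,d}-\lambda_{\alpha,d}|^3}{\lambda_{\alpha,d}^2}\Big)=\frac{\delta_x^2}2+O(1/T)$$

to $I(m_x\|\lambda_\alpha)$. Thus $G(\alpha)=g(\alpha)+O(1/T)$.

A partition contains at most $\iota(\mathcal G)$ designated sets, so (7) gives $G^*\le\eta\,\iota(\mathcal G)+O(K/T)$. A largest disjoint family of designated sets, completed by singletons, gives the matching lower bound. This proves Lemma 4.

### E. Choosing the parameters

Any graph can be made connected by adding a universal vertex, which leaves $\iota$ unchanged.

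First take $T=C'L^D$ with $C'$ large. Then $G^*$ determines $\iota(H)$, and $n=\operatorname{poly}(N)$. This proves NP-hardness. Under ETH, independent set on graphs with $N$ edges has no $2^{o(N)}$-time algorithm [17]. Since $K^{1-1/D}=O(N)$, the first bound in part 2 follows.

Next we use the linear-size, gap-preserving reduction from 3-SAT to bounded-degree independent set [19]. Under Gap-ETH, it gives $\delta>0$ such that no $2^{o(N)}$-time algorithm, given $H$ and $j$, distinguishes $\iota(H)\ge j$ from $\iota(H)\le j-\delta N$.

Take $T=C'L$, with $C'$ so large that the error in Lemma 4 is at most $\eta\delta N/4$. Any partition with loss at most $\eta\delta N/4$ then distinguishes the two cases. Now $n=O(L^{D+2})$, so $n^{(D-1)/(D+2)}=O(N)$. Also, loss $\varepsilon K$ suffices when $\varepsilon$ is a small constant times $1/L$, and then $\varepsilon^{-(D-1)}=O(N)$. This proves part 3.

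Dinur's theorem [20] reduces 3-SAT of size $N_0$ to its constant-gap version of size $N_0(\log N_0)^{O(1)}$. Composing it with the preceding reduction proves the second bound in part 2.

Finally, suppose the support set size is unknown. No symbol in our instances is seen exactly once, so $F_0\le n^2$ suffices by Appendix D. Every observed symbol has $\|\sqrt{m_x}\|\ge T/3>2\sqrt{\log(K+n^2)}$ when $C'$ is large. By concentration, the unseen symbols form a level set of their own. Its value cancels the term $-\log F_0!$, so the optimum is unchanged. ∎

*Remark.* Take $K/3$ widely separated copies of the central triangle, with $T$ large. No pair of symbols has positive gain, so the greedy heuristic of [1] merges nothing. Since $G^*=\Omega(K)$, it loses $\Omega(K)$, as stated in the introduction.
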